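\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ddt}{\frac{\mathsf{d}}{\mathsf{d}t}}

\title{A Short Lyapunov Proof of the Exponential Gap\\ between Residual Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moving one shortcut in a deep linear network can turn polynomial decay of the training loss into exponential decay. Zhang, Li, He, and Giannakis established this gap for gradient flow through a chain of lemmas for three layers, followed by separate proofs for general depth. This paper proves it at all depths with two short computations and no auxiliary lemmas. For the fast topology, an explicit Lyapunov function keeps the bypassed layers small, so that no growth estimate has to be derived or integrated over time. For the slow topology, passing to squared weights reduces the analysis to one identity and one inequality. The original rates and constants are recovered in full, under initialization conditions that include the original ones.
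\end{abstract}

\section{Introduction}
Residual connections~\cite{ResNet} are a standard ingredient of deep networks, and much of what is known about their effect on training comes from linear neural networks (LNNs). These models have a nonconvex loss, yet their dynamics are explicit enough for architectures to be compared rigorously.

One such comparison is due to Zhang, Li, He, and Giannakis~\cite{ANCRe}, who used it to motivate their method ANCRe for learning shortcut layouts. Take an LNN with $K\ge3$ layers and a single shortcut leaving the input. If the shortcut bypasses only the first layer, there are small initializations from which the loss remains $\Omega(t^{-(K-1)/(K-2)})$, which is $\Omega(1/t^2)$ for $K=3$. If it bypasses every layer except the last, the loss decays exponentially from \emph{all} sufficiently small initializations.

The main difficulty is in the second claim. The last layer may have to travel far in order to fit the target, and the bypassed layers must stay small meanwhile. In~\cite{ANCRe} this is shown by estimating each quantity as a function of time. The error decays exponentially, the last layer grows at most like $\sqrt t$, and trace identities link the remaining layers. A Gr\"onwall argument with a Gamma integral then combines these estimates.

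This work observes that the relative growth rate of the bypassed layers is bounded by the rate of decrease of an explicit function of the weights. Their smallness thus follows from one differentiation. The contributions are as follows:
\begin{itemize}
\item A Lyapunov function is given for the fast topology. It proves linear convergence at every depth under a single condition, which is implied by each of the two initialization thresholds in~\cite{ANCRe}.
\item The lower bound for the slow topology is derived with the same constants by one estimate that applies to all layers alike. The signs of the weights need not be tracked.
\end{itemize}

\section{Related work}
\textbf{Linear networks with shortcuts.}
The closest work is~\cite{ANCRe}, which contains the only earlier proof of the gap that we know of. The result appears there as Theorems~3.2 and~3.3, with formal versions for $K=3$ and for general $K$ in Appendix~C. We retain its hard instance, its differentiation of a negative power of the end-to-end weight, and its plan of confining the bypassed layers by a first-exit argument. Deducing linear convergence from the last-layer gradient alone is an older idea; see~\cite{wu2019} for linear residual networks and~\cite{nguyen2021} for ReLU networks. The latter also uses the product bound on the gradients of the other layers. The fact that squared layer norms change at a common rate is the well-known balancedness law~\cite{saxe2014,du2018}, which we need only for scalars. A related $\Omega(1/t^2)$ slowdown occurs in overparameterized matrix sensing~\cite{xiong2023}.

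\textbf{Trapping arguments.}
The inequality $\|\nabla\loss\|^2\ge c\loss$ gives linear convergence for as long as it holds~\cite{polyak1963}. An argument going back to {\L}ojasiewicz keeps the trajectory in a ball where it holds by bounding the path length; see~\cite{chatterjee2022}. Oymak and Soltanolkotabi~\cite{oymak2019} express this through a potential that adds the error norm to a multiple of the distance from initialization. Our function is in the same spirit. A ball is unsuitable here, however, because for a large target any ball about the origin that reaches a minimizer also contains critical points of positive loss. We therefore confine only the bypassed layers, borrowing from the study of damped oscillators the familiar device of adding a cross term to the energy.

\textbf{Notation.}
Bold capitals are matrices, $\bfM[i,j]$ is an entry of $\bfM$, and a dot denotes a time derivative. Throughout, $\|\cdot\|$ is the Frobenius norm, which is submultiplicative.

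\section{Shortcut placement: the gap at every depth}
This section specifies the two topologies, states the bounds, and explains the simplification. Complete proofs are in Appendix~\ref{apdx:proofs}.

\subsection{Linear networks with one shortcut}
Fix $K\ge3$, a target $\bfA\in\real^{d\times d}$, and weights $\bfW_1,\ldots,\bfW_K\in\real^{d\times d}$. As in~\cite{ANCRe}, shortcut 0:$j$ adds the input to the output of layer $j$. The shortcuts 0:1 and 0:$(K-1)$ lead respectively to
\begin{align}
\loss_1&:=\tfrac12\big\|\bfW_K\cdots\bfW_2(\bfW_1+\bfI_d)-\bfA\big\|^2,\label{eq:L1}\\
\loss_2&:=\tfrac12\big\|\bfW_K(\bfW_{K-1}\cdots\bfW_1+\bfI_d)-\bfA\big\|^2.\label{eq:L2}
\end{align}
These are the objectives of the formal theorems in~\cite{ANCRe}. They arise from data $\bfX,\bfY\in\real^{d\times n}$ with $\bfX\bfX^\top=\bfI_d$ upon setting $\bfA:=\bfY\bfX^\top$, since every $\bfM$ then satisfies
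\[
\|\bfM\bfX-\bfY\|^2=\|\bfM-\bfA\|^2+\|\bfA\bfX-\bfY\|^2.
\]
The last term vanishes when the data admit an exact linear fit, for instance when $n=d$. Otherwise, \eqref{eq:L1} and~\eqref{eq:L2} measure the regression loss in excess of its minimum.

Either loss $\loss$ is minimized by gradient flow (GF) on $\bth:=(\bfW_1,\ldots,\bfW_K)$, so that
\begin{equation}\label{eq:GF}
\dot{\bfW}_k=-\nabla_{\bfW_k}\loss,\qquad
\dot\loss=-\|\dot{\bth}\|^2=-\sum_{k=1}^K\|\dot{\bfW}_k\|^2.
\end{equation}
GF has a unique solution for all $t\ge0$. Indeed, the vector field is polynomial, and $\|\dot{\bth}\|\le1+\|\dot{\bth}\|^2=1-\dot\loss$ gives $\|\bth(t)-\bth(0)\|\le t+\loss(0)$, which excludes blow-up.

\subsection{Convergence rates of the two topologies}
The first theorem concerns shortcut 0:1. Write $x_1:=1+\bfW_1[d,d]$ and $x_k:=\bfW_k[d,d]$ for $k\ge2$, and define
\[
f:=\prod_{k=1}^Kx_k^2,\qquad \alpha:=\frac{K-2}{K-1}.
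\]

\begin{theorem}[Lower bound]\label{thm:LB}
Let $\bfA$ and all $\bfW_k(0)$ be diagonal, with $\bfA[d,d]=0$ and
$0<x_2(0)=\cdots=x_K(0)\le x_1(0)\le1$. Then GF on~\eqref{eq:L1} satisfies
\begin{equation}\label{eq:LB}
\loss_1(t)\ge\tfrac12\big(f(0)^{-\alpha}+2\alpha Kt\big)^{-1/\alpha},\qquad\forall t\ge0.
\end{equation}
In particular, $\loss_1(t)=\Omega(t^{-(K-1)/(K-2)})$ as $t\to\infty$, which is $\Omega(1/t^2)$ for $K=3$.
\end{theorem}

The hypothesis covers the range considered in~\cite{ANCRe}, namely $x_1(0)\in[\frac12,1]$ and $x_2(0)=\cdots=x_K(0)\in(0,\frac12]$. It allows arbitrarily small weights, such as $\bfW_1(0)=\mathbf 0$ and $\bfW_k(0)=\epsilon\bfI_d$ for $k\ge2$.

The second theorem concerns shortcut 0:$(K-1)$. Fix any $\lambda\in(0,1)$ and any $\rho>0$ with $\rho^{K-1}\le\lambda$. With $\mu:=1-\lambda$, define
\begin{equation}\label{eq:Phi}
r:=\max_{k<K}\|\bfW_k\|,\qquad
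H:=\frac{\|\bfW_K\|\sqrt{2\loss_2}}{\mu^2}+\frac{\loss_2}{\mu^3},\qquad
\Phi:=r\exp\big(\rho^{K-3}H\big).
\end{equation}

\begin{theorem}[Upper bound]\label{thm:UB}
For any target $\bfA$ and any initialization with $\Phi(0)<\rho$, GF on~\eqref{eq:L2} satisfies
\begin{equation}\label{eq:UB}
\loss_2(t)\le\loss_2(0)\exp\big(-2(1-\lambda)^2t\big),\qquad\forall t\ge0.
\end{equation}
\end{theorem}

Since $\Phi$ is continuous in the weights and vanishes at the origin, Theorem~\ref{thm:UB} applies to \emph{every} sufficiently small initialization. The explicit thresholds of~\cite{ANCRe} follow by substitution.

\begin{corollary}[Thresholds of~\cite{ANCRe}]\label{cor:delta}
Let $\ell:=\loss_2(0)$. The rate~\eqref{eq:UB} holds if $\|\bfW_k(0)\|\le\delta$ for all $k$, in each of the following cases:
\begin{itemize}
\item[(i)] $K=3$ and $\delta=\sqrt{\lambda/2}\,\exp\big(-\sqrt{\lambda\ell}/\mu^2-\sqrt{\pi/2}\,\ell/\mu^3\big)$;
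\item[(ii)] $K\ge3$ and $\delta=\min\big\{1,\sqrt{R/2}\,\exp\big(-\tfrac12MR^{(K-3)/2}\big)\big\}$, where $R:=(\lambda/2)^{2/(K-1)}$ and $M:=2\sqrt{2\ell}/\mu^2+\sqrt{2\pi}\,\ell/\mu^3$.
\end{itemize}
\end{corollary}

Theorem~\ref{thm:UB} is slightly stronger than these statements, as the coefficient of $\ell/\mu^3$ in the exponent drops from $\sqrt{\pi/2}$ to $1$.

\subsection{Why one differentiation suffices}
Let $v:=\|\bfW_K\|$ and $e:=\sqrt{2\loss_2}$. While $r\le\rho$, the relative growth rate of $r$ is at most $\rho^{K-3}ve$, so the product $ve$ is what must be controlled. Differentiating it gives two terms. The term $v\dot e$ is at most $-\mu^2ve$, which is exactly the quantity needed. The term $\dot ve$ may be positive, but the last layer cannot move without lowering the loss, so adding a multiple of $\loss_2$ cancels it. The outcome is $\dot H\le-ve$, and hence $\dot\Phi\le0$. Table~\ref{tab:compare} lists the steps of the original proofs that are no longer needed.

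\begin{table}[ht]
\caption{Steps in~\cite[Appendix~C]{ANCRe} and what takes their place.}
\label{tab:compare}
\centering\small
\begin{tabular}{@{}lp{7.2cm}p{4.6cm}@{}}
\toprule
Bound & Original steps & Replacement\\
\midrule
Upper & A $\sqrt t$ bound on the last layer, insertion of the exponential error bound, and a Gr\"onwall lemma with a Gamma integral & The one-line cancellation~\eqref{eq:key}\\
Upper & Trace identities linking the bypassed layers, and a singular value lemma & Submultiplicativity and the triangle inequality\\
Lower & Symmetry, sign, and ordering lemmas & The identity~\eqref{eq:squares}\\
Lower & Separate estimates for the first layer and for the others & One inequality, $f^{1-\alpha}\le x_k^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and outlook}
This paper derived each side of the exponential gap from one monotone quantity: $f^{-\alpha}-2\alpha Kt$ for the slow topology, and $\Phi$ for the fast one. Neither argument treats any depth separately. As in~\cite{ANCRe}, the analysis covers linear networks under gradient flow, and the lower bound concerns specially chosen initializations. The upper bound now uses norm inequalities alone, without a conservation law, which makes finite step sizes and nonlinear residual branches natural next cases to examine.

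\appendix
\section{Proofs}\label{apdx:proofs}

\subsection{Proof of Theorem~\ref{thm:LB}}
\begin{proof}
All gradients are diagonal at diagonal weights, so the flow stays diagonal by uniqueness. The variables $x_1,\ldots,x_K$ then enter $\loss_1$ only through the summand $f/2$. Thus $\loss_1\ge f/2$, and
\begin{equation}\label{eq:squares}
\ddt x_k^2=-x_k\frac{\partial f}{\partial x_k}=-2f,\qquad k=1,\ldots,K.
\end{equation}
All the squares decrease at the same speed, so $x_2^2=\cdots=x_K^2\le x_1^2\le1$ at all times. Hence $f\le(x_K^2)^{K-1}$, and $f^{1-\alpha}=f^{1/(K-1)}\le x_k^2$ for every $k$. As long as $f>0$, \eqref{eq:squares} gives $\dot f=-2f^2\sum_kx_k^{-2}$, and therefore
\[
\ddt f^{-\alpha}=2\alpha\sum_{k=1}^K\frac{f^{1-\alpha}}{x_k^2}\le2\alpha K.
\]
It follows that $f(t)\ge(f(0)^{-\alpha}+2\alpha Kt)^{-1/\alpha}$. By continuity this bound prevents $f$ from having a first zero, so it holds for all $t\ge0$.
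\end{proof}

\subsection{Proof of Theorem~\ref{thm:UB}}
Let $\bfP:=\bfW_{K-1}\cdots\bfW_1$ and $\bfE:=\bfW_K(\bfP+\bfI_d)-\bfA$. With empty products omitted, GF reads
\begin{equation}\label{eq:dyn}
\dot{\bfW}_K=-\bfE-\bfE\bfP^\top,\qquad
\dot{\bfW}_k=-(\bfW_K\cdots\bfW_{k+1})^\top\bfE\,(\bfW_{k-1}\cdots\bfW_1)^\top\quad(k<K).
\end{equation}
Write $v:=\|\bfW_K\|$, $e:=\|\bfE\|$, and $g:=\|\dot{\bfW}_K\|$, so that $\loss_2=e^2/2$ and $H=ve/\mu^2+\loss_2/\mu^3$. Each of $r,v,e$ is a norm of a smooth curve. It is thus locally Lipschitz, with derivative at most the same norm of the velocity. Inequalities between derivatives below hold almost everywhere, which suffices for monotonicity of locally Lipschitz functions.

\begin{proof}
Consider the times at which $r\le\rho$. There $\|\bfP\|\le\rho^{K-1}\le\lambda$, so~\eqref{eq:dyn} gives $g\ge e-\lambda e=\mu e$. By~\eqref{eq:GF},
\begin{equation}\label{eq:descent}
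\dot\loss_2\le-g^2\le-\mu ge\le-\mu^2e^2=-2\mu^2\loss_2.
\end{equation}
In particular $\dot e\le-\mu^2e$; at a zero of $e$ this holds because the derivative vanishes at a minimum. Together with $\dot v\le g$ and $\dot\loss_2\le-\mu ge$, this yields
\begin{equation}\label{eq:key}
\dot H=\frac{\dot ve+v\dot e}{\mu^2}+\frac{\dot\loss_2}{\mu^3}
\le\frac{ge}{\mu^2}-ve-\frac{ge}{\mu^2}=-ve.
\end{equation}
For $k<K$, the velocity in~\eqref{eq:dyn} is a product of the last layer, the error, and $K-2$ bypassed layers. Hence $\dot r\le r^{K-2}ve\le\rho^{K-3}r\,ve$, and so
\[
\dot\Phi=\big(\dot r+\rho^{K-3}r\dot H\big)\exp\big(\rho^{K-3}H\big)\le0.
\]
Since $H\ge0$, we have $r\le\Phi$, and in particular $r(0)<\rho$. A first time $T$ with $r(T)=\rho$ would give the contradiction $\rho\le\Phi(T)\le\Phi(0)<\rho$. Thus $r<\rho$ at all times, so~\eqref{eq:descent} holds for all $t\ge0$ and implies~\eqref{eq:UB}.
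\end{proof}

\subsection{Proof of Corollary~\ref{cor:delta}}
\begin{proof}
In case (i), take $\rho=\sqrt\lambda$. From $\|\bfW_3(0)\|\le\sqrt{\lambda/2}$ we get $H(0)\le\sqrt{\lambda\ell}/\mu^2+\ell/\mu^3$. In case (ii), take $\rho=\sqrt R$, so that $\rho^{K-1}=\lambda/2$. From $\|\bfW_K(0)\|\le1$ we get $H(0)\le\sqrt{2\ell}/\mu^2+\ell/\mu^3\le M/2$. In both cases
\[
\Phi(0)\le\delta\exp\big(\rho^{K-3}H(0)\big)\le\rho/\sqrt2<\rho,
\]
and Theorem~\ref{thm:UB} applies.
\end{proof}

\end{document}
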